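# Re-entrant Catapult Phases in Quadratic Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide models trained with gradient descent are expected to pass through lazy, catapult and divergent phases as the learning rate grows. Meltzer, Chen and Liu gave sufficient conditions for the catapult phase of quadratic models and asked how these can be weakened. We show that in general no threshold on the learning rate can be sharp: training can diverge with high probability at one learning rate and converge at a larger one. This already happens for one datapoint with a log-normal meta-feature spectrum, while a power-law spectrum has no catapult phase at all. In a linear net with $n$ weights, one outlying pair of eigenvalues becomes harmful at size $\exp(\Theta(\sqrt{\log n}))$. With $2k+1$ datapoints and eigenvalues independent of $n$, any $k$ separated intervals inside the usual catapult window can be made divergent while the rest converges, to any desired accuracy. This disproves a conjecture of Meltzer, Chen and Liu.

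## 1 Introduction

At small learning rates, the training of a wide network is governed by its neural tangent kernel (NTK) at initialization [3]. Let $h$ be the learning rate times the top eigenvalue of this kernel. The linearized model is stable only for $h<2$. Lewkowycz et al. [2] found that the full model can survive beyond this point, with a loss that first grows exponentially and then falls. For a two-layer linear net on one datapoint, this *catapult phase* occupies $2<h<4$, and training diverges for $h>4$.

Meltzer, Chen and Liu [1] extended the catapult phase to quadratic models by showing that the weight norm decreases. Suppose there is one datapoint, and the meta-feature eigenvalues have mean square one and largest modulus $\Lambda$. Their window is then $2<h<4/\Lambda^2$, which is empty unless $\Lambda<\sqrt2$. They also give a second threshold above which training diverges, and leave the region in between open. For several datapoints they conjecture a window that depends only on the meta-features along the top NTK eigenvector.

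It is natural to try to close the gap by locating a maximal stable learning rate. We prove that there need not be a single such boundary. The catapult and divergent phases can alternate, as often as we like and at positions that we choose. The cause is a small set of weights that contributes almost nothing to the initial NTK. These weights are amplified at every step on which the loss is large. A larger learning rate finishes the catapult in fewer steps, and so can amplify them *less*.

**Notations:** Bold letters denote vectors and matrices in weight space. The index $i$ labels weights, $\alpha$ labels datapoints and $t$ labels steps of gradient descent. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The letter $C$ denotes constants that may change from line to line, $x\asymp y$ means $y/C\le x\le Cy$, and $\log_+=\max(\log,0)$.

## 2 Related works

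The three-phase picture and the two-variable recursion for the linear net come from [2]. Quadratic models were proposed as minimal models of feature learning in [4]. Zhu et al. [5] established the same three phases for the quadratic approximation of a ReLU net. Chen et al. [6] found five successive phases, ending in divergence, for quadratic regression problems that reduce to a cubic map. Liang and Montúfar [7] obtained the exact critical step size for scalar factorization. In these results the divergent learning rates lie above the convergent ones.

Irregular phase diagrams have appeared in two other forms. Sohl-Dickstein [8] observed numerically that the boundary of trainability can be fractal when the initialization is held fixed, and [7] proves that regularized factorization has a fractal convergence boundary in weight space. Gess and Heydecker [9] showed that for SGD the catapult phase splits into alternating bands where spikes are typical or rare. We study full-batch training, and our bands separate convergence from divergence for most Gaussian initializations. To our knowledge, such re-entrance has not been proved before.

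Two of our tools are classical. The linearizing coordinates of Appendix A are those of Koenigs and Poincaré [10]. In Appendix B we adapt the idea that fast escape forces the non-escaping set of a polynomial to have small capacity [11], and combine it with an inequality of Pólya [12].

## 3 Critical points in the learning rate

### 3.1 Model definitions

**Pure quadratic models.** We use the model of [1] with zero labels:
$$z_\alpha=\frac\zeta2\boldsymbol\theta^T\boldsymbol\psi_\alpha\boldsymbol\theta,\qquad L=\frac1{2D}\sum_{\alpha=1}^Dz_\alpha^2,\qquad \boldsymbol\theta_0\sim\mathcal N(0,\mathbb I_n),\qquad\zeta^2=\frac1n .$$
The meta-features $\boldsymbol\psi_\alpha$ are fixed symmetric matrices. For learning rate $\eta$, set $\boldsymbol w=\zeta\sqrt{\eta/D}\,\boldsymbol\theta$ and $s_\alpha=\eta\zeta z_\alpha/D$. Gradient descent and the NTK then take the form
$$\boldsymbol w_{t+1}=\Big(1-\sum_\alpha s_{\alpha,t}\boldsymbol\psi_\alpha\Big)\boldsymbol w_t,\qquad s_\alpha=\tfrac12\boldsymbol w^T\boldsymbol\psi_\alpha\boldsymbol w,\qquad \eta H_{\alpha\beta}=\boldsymbol w^T\boldsymbol\psi_\alpha\boldsymbol\psi_\beta\boldsymbol w .\tag{1}$$
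We define $h=\eta\lambda_{\max}(\mathbb EH_0)$, where the average is over $\boldsymbol\theta_0$. In all our models it differs from $\eta\lambda_{\max}(H_0)$ by $o(1)$ w.h.p. Training *converges* if $L_t\to0$ and *diverges* if $L_t$ is unbounded.

**One datapoint.** For $D=1$ we assume that the eigenvalues $\lambda_i$ of $\boldsymbol\psi$ come in pairs $\pm\lambda$, and that
$$\frac1n\sum_i\lambda_i^2\ge\frac12,\qquad \frac1n\sum_i\lambda_i^4=O(1).\tag{2}$$
Rotating each pair by $45^\circ$ gives the diagonal linear network $z=\zeta\sum_j\lambda_ju_jv_j$. The *linear net* of [2] is the case $\lambda_i=\pm1$. We write $\Lambda=\max_i|\lambda_i|$ and $\ell=\log\Lambda$.

### 3.2 Summary of Results

Table 1 lists the phase diagrams we obtain. The first three rows follow from Results 1 and 2, as explained in Section 4. The last row is Result 3.

**Table 1.** Super-critical phases at large width. Here $J\subset(2,4)$ is any compact interval. The results below give the precise probabilities.

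| Model | Divergent | Catapult |
|---|---|---|
| Linear net with one pair $\pm e^{\sqrt{c\log n}}$ | $2<h<1+e^c$ | $h\in J$, for small $c$ |
| Log-normal spectrum $\pm e^{\sigma Z}$ | $2<h<1+e^{2\sigma^2}$ | $h\in J$, for small $\sigma$ |
| Power-law spectrum | all $h>2$ | none |
| Construction with $D=2k+1$ | $k$ chosen intervals, and $h>4$ | the rest of $(2,4)$ |

**Result 1 (convergence).** *Let $J\subset(2,4)$ be a compact interval and $\varepsilon>0$. There is a constant $C_*$ such that, if $D=1$ and*
$$\frac1n\sum_i(\lambda_i^2-1)^2\exp\big(C_*\log_+^2|\lambda_i|\big)\le\frac1{C_*},\tag{3}$$
*then for each $h\in J$ training converges with probability at least $1-\varepsilon-o(1)$. If $J\subset(2,2.8]$, one may take $\varepsilon=0$.*

**Result 2 (divergence).** *Let $D=1$ and $c\in(0,\infty]$. Suppose that $\liminf\ell^2/\log n\ge c$ and*
$$\#\{i:|\lambda_i|\ge e^x\}\le(\log n)^3\,n^{1-x^2/\ell^2}\qquad\text{for }0\le x\le\ell .\tag{4}$$
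*Then for each $h\in(2,1+e^c)$ training diverges w.h.p.*

**Result 3 (prescribed phases).** *Let $2<h_1<\dots<h_{2k}<4$ and $\varepsilon>0$. There are pure quadratic models with $D=2k+1$, one for each multiple $n$ of a fixed integer, with the following properties. The meta-features are diagonal and traceless. Their eigenvalues, and the proportions in which these occur, do not depend on $n$. For all large $n$ and every $h>0$ at distance at least $\varepsilon$ from $\{0,2,h_1,\dots,h_{2k},4\}$, with probability at least $1-\varepsilon$ training diverges if*
$$h\in(h_1,h_2)\cup\dots\cup(h_{2k-1},h_{2k})\cup(4,\infty)$$
*and converges otherwise.*

These results bear on [1] in three ways.

- The gap between its convergence and divergence bounds cannot be closed by any threshold, even for one datapoint and even if the threshold depends on the whole spectrum.

- For an outlier added to the linear net, its requirement $\Lambda<\sqrt2$ can be relaxed to $\log\Lambda=o(\sqrt{\log n})$. This scale is optimal.

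- The conjecture of [1, Appendix C.1, Method 2] is false. It predicts a catapult phase for
$$\frac2{\lambda_{\max}(H_0)}<\eta\lesssim\frac4{\zeta^2\boldsymbol\theta_0^2\lambda_{\max}(\boldsymbol\psi_{\rm eff}^2)},\qquad \boldsymbol\psi_{\rm eff}=\frac1{\sqrt D}\sum_\alpha e_\alpha\boldsymbol\psi_\alpha,\tag{5}$$
where $e$ is the top eigenvector of $H_0$ and $\lambda_{\max}(\boldsymbol\psi_{\rm eff}^2)=O(1)$. For the models of Result 3 this window contains $2<h<4(1-\varepsilon)$, so it includes divergent intervals when $\varepsilon$ is small.

### 3.3 Sketch of a Proof

With one datapoint, each weight obeys $w_{i,t+1}=(1-\lambda_is_t)w_{i,t}$. At early times $|s_t|$ grows like $e^{\mu t}$, where $\mu=\log(h-1)$. While $|s_t|$ rises from $1/\Lambda$ to order one, the square of the weight with eigenvalue $\Lambda$ is multiplied by about
$$\prod_{j\le\ell/\mu}e^{2j\mu}\approx e^{\ell^2/\mu}.$$
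It starts at order $1/n$, so it takes over if $\ell^2/\mu>\log n$. This is the condition $h<1+e^c$. For larger $h$ the catapult can end while this weight is still negligible.

Taking over does not by itself imply divergence, since the contribution of this weight to $s_t$ might cancel the rest. We therefore treat its initial value as a complex variable. On a large circle no cancellation is possible, and the output grows doubly exponentially. Pólya's inequality then shows that few real values inside the circle give a bounded loss.

For Result 3 we couple a linear net to a second datapoint that is fitted slowly. The catapult leaves a residual on that datapoint, which decays over a time proportional to $1/h$ and amplifies a set of outliers meanwhile. The number of outliers then sets a value $h_*$ such that the model diverges on $(2,h_*)$ and converges on $(h_*,4)$. A direct sum of rescaled copies gives any pattern. Complete proofs are in the appendices.

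## 4 Examples

The examples below are consequences of Results 1 and 2, not numerical experiments. Each converges w.h.p. for $h<2$ (Appendix B).

### 4.1 Linear Net with One Outlier

Replace one pair of eigenvalues of the linear net by $\pm\Lambda$, with $1<\Lambda=O(n^{1/4})$. Conditions (2) and (4) hold, and the left side of (3) is at most $2\Lambda^4e^{C_*\ell^2}/n$. There are three regimes.

1. If $\ell^2=o(\log n)$, training converges w.h.p. for every $h\in(2,4)$.
2. If $\ell^2=c\log n$, training diverges w.h.p. on $(2,1+e^c)$. Result 1 still applies on $J$ when $c<1/C_*$.
3. If $\ell^2/\log n\to\infty$, training diverges w.h.p. for every $h>2$.

### 4.2 Log-Normal Spectrum

Take the pairs $\pm e^{\sigma Z_j}$, with $Z_j$ independent standard normals. Condition (2) holds w.h.p. by the law of large numbers.

To check (4) we use Daniels' inequality [13]. For an i.i.d. sample from a continuous law, it says that with probability at least $1-1/K$ the number of points above $x$ is at most $K$ times its mean, simultaneously for all $x$. Hence w.h.p. the count in (4) is at most $n(\log n)e^{-x^2/2\sigma^2}$. The usual estimate for a Gaussian maximum gives $\ell^2/2\sigma^2\ge\log n-2\log\log n$ w.h.p. Together these give (4), and Result 2 applies with $c=2\sigma^2$.

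For small $\sigma$, the left side of (3) converges to a finite expectation. This expectation tends to zero with $\sigma$ by dominated convergence. Thus for every sufficiently small fixed $\sigma$, training w.h.p. converges for $h<2$, diverges for $2<h<1+e^{2\sigma^2}$, and converges again for $2.1\le h\le2.8$.

### 4.3 Power-Law Spectrum

Draw the positive eigenvalues independently with $\mathbb P(\lambda>e^x)=e^{-\nu x}$ for $x\ge0$, where $\nu>4$. W.h.p. (2) holds, the count in (4) is at most $n(\log n)e^{-\nu x}$, and $\nu\ell\ge\log n-2\log\log n$. Since $\nu x\ge(x/\ell)^2\nu\ell$, condition (4) follows. Result 2 applies with $c=\infty$, so there is no catapult phase, however large $\nu$ is.

## 5 Conclusions

We have shown that the convergent learning rates of a wide quadratic model need not form an interval. Inside $2<h<4$ they can follow any finite pattern, controlled by weights that barely contribute to the initial NTK. Any general improvement of the bounds in [1] must therefore take the tail of the meta-feature spectrum into account.

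Our statements are asymptotic, and the widths needed in Result 3 are enormous. We have not located the exact point at which the log-normal model starts to converge again. We also leave open whether one datapoint allows arbitrarily many alternations, and whether two-layer ReLU nets can be re-entrant.

## Appendix A. Dynamics of the Linear Net

For the linear net, $a=\eta H$ and $s$ obey a closed recursion [2]. In this appendix we show that its catapult is stable under small errors $e_t,e_t'$:
$$a_{t+1}=a_t-s_t^2(4-a_t)+e_t,\qquad s_{t+1}=s_t(1-a_t+s_t^2+e_t').\tag{A1}$$
We consider random initial data with
$$s_0=VZ,\qquad\text{and w.h.p.}\quad|a_0-h|\le n^{-1/3},\quad n^{-1}\le|s_0|\le n^{-1/3},\tag{A2}$$
where $Z$ is a standard normal independent of $V>0$. The density of $\log|Z|$ is bounded and unimodal. Consequently, $\log|s_0|$ reduced modulo any $\mu>0$ has density at most $C+1/\mu$.

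**Lemma.** *Let $J$ and $\varepsilon$ be as in Result 1, including the case $\varepsilon=0$. There are $M<\infty$, $\rho\in(0,1)$ and $\delta>0$, depending only on $J$ and $\varepsilon$, with the following property. For $h\in J$ and initial data (A2), with probability at least $1-\varepsilon-o(1)$ there is a time $T$ with $\rho^T\ge n^{-1/4}$ such that every solution of (A1) with*
$$|e_t|+|e_t'|\le\delta\rho^{T-t}\quad(t<T),\qquad\sum_{t\ge T}(|e_t|+|e_t'|)\le\delta\tag{A3}$$
*satisfies*
$$|s_t|\le M\rho^{|t-T|},\qquad a_t\le4-1/M,\qquad|s_T|\ge1/M.\tag{A4}$$

The $o(1)$ is uniform in $h$ whenever (A2) is. The lemma can be used inductively: if (A3) holds before time $t$, then (A4) holds up to time $t$, because later errors can be set to zero.

### A.1 Late Times

Let $\Phi$ be the map (A1) without errors. It satisfies
$$4-a_{t+1}=(4-a_t)(1+s_t^2),\qquad a_{t+1}\pm2s_{t+1}=(a_t\pm2s_t)(1\mp s_t)^2 .\tag{A5}$$
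Suppose $2|s_0|<a_0<4$. Then $a_t\ge2|s_t|$ for all $t$, the sequence $a_t$ decreases to a limit $a_\infty$, and $\sum s_t^2<\infty$. Call the starting point *good* if $0<a_\infty<2$.

A point is good if its orbit avoids $s\in\{0,\pm1\}$. Indeed, $a_\infty^2=(a_0^2-4s_0^2)\prod(1-s_t^2)^2>0$. Suppose $a_\infty\ge2$. Then $a_t-2\ge s_t^2$ for large $t$. This is clear if $a_\infty>2$, and otherwise it follows from $a_t-2\ge a_t-a_{t+1}=s_t^2(4-a_t)$. So eventually $|s_{t+1}|\ge|s_t|>0$, contradicting $s_t\to0$.

A point is also good if $a_0\le2.8$ and $0<|s_0|<1$. When $s_t^2\le a_t-1$, we have $s_{t+1}^2\le\frac4{27}(1.8)^3<1$. Otherwise $0<1-a_t+s_t^2\le(1-|s_t|)^2$, so $|s_t|$ does not increase. Thus $|s_t|<1$ throughout, and $a_\infty>0$. If $s$ first vanishes at time $t+1$, then $a_\infty\le a_t=1+s_t^2<2$.

Finally, for each $x\in(0,1/3)$ there is $\delta_x>0$ with the following property. Suppose a solution of (A1) enters the box $|a-1|<1-3x$, $|s|<\delta_x$, and its remaining errors total at most $\delta_x$. Then by induction $|a_t-1|\le1-2x$ and $|s_{t+1}|\le(1-x)|s_t|$ from then on. Every good orbit enters such a box, so the good set is open.

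### A.2 Early Times

On a complex neighborhood of $J\times\{0\}$, the map $\Phi$ has an analytic inverse of the form
$$a_{-1}=a+O(s^2),\qquad s_{-1}=\frac{s}{1-a}\big(1+O(s^2)\big).$$
The backward iterates converge geometrically. Hence the limits $\hat a=\lim a_{-k}$ and $\xi=\lim(1-\hat a)^ks_{-k}$ are analytic, with $\hat a=a+O(s^2)$ and $\xi=s(1+O(s^2))$. They form coordinates for $\hat a$ near $J$ and $|\xi|\le4\xi_*$, where $\xi_*>0$ is small. In these coordinates
$$\Phi(\hat a,\xi)=\big(\hat a,(1-\hat a)\xi\big).$$
The errors in (A1) shift $\hat a$ and $\log|\xi|$ by $O(|e_t|+|e_t'|)$.

Define $T$ by $\xi_*/(h-1)<|s_0|(h-1)^T\le\xi_*$, and put $\bar\xi=s_0(1-h)^T$. Under (A2), $T\le\log n/\log(h-1)$. For any fixed $\rho<1$ and small $\delta$, condition (A3) gives by induction
$$\hat a_t=h+O(n^{-1/3}+\delta\rho^{T-t}),\qquad\xi_t=s_0(1-h)^te^{O(\delta)+o(1)}\qquad(t\le T).\tag{A6}$$

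### A.3 Proof of the Lemma

The point $(h,\bar\xi)$ lies in the compact set $\mathcal X=J\times\{\xi_*/3\le|\xi|\le\xi_*\}$. Let $\mathcal E\subset\mathcal X$ be the closed set of points that are not good. If $J\subset(2,2.8]$, it is empty by A.1.

In general, for fixed $\hat a$ each iterate $s_t$ is a nonconstant analytic function of $\xi$. By A.1, each slice of $\mathcal E$ at fixed $\hat a$ is therefore countable. The slices of the open $\gamma$-neighborhood of $\mathcal E$ have measure tending to zero as $\gamma\to0$, uniformly in $\hat a$. Indeed, along any sequence $\hat a_j\to\hat a$, $\gamma_j\to0$, they eventually lie in any given open neighborhood of the slice of $\mathcal E$ at $\hat a$.

Since $\log|\bar\xi|$ has bounded density, we can fix $\gamma$ so that $(h,\bar\xi)$ avoids this neighborhood with probability at least $1-\varepsilon$. The points of $\mathcal X$ that avoid it form a compact set of good points. By continuity and compactness, solutions that start near this set and have small errors enter one of finitely many boxes from A.1 within a bounded time.

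Choose $\rho<1$ larger than the contraction factors of these boxes and larger than $(\min J-1)^{-1/4}$. The second requirement gives $\rho^T\ge n^{-1/4}$. Then choose $\delta$ small. Together with (A6), this gives both bounds on $s$ in (A4). The bound on $a_t$ follows from $a_{t+1}\le a_t+|e_t|$. ∎

## Appendix B. Derivations for a Single Datapoint

In an eigenbasis of $\boldsymbol\psi$, equation (1) gives
$$w_{i,t+1}=(1-\lambda_is_t)w_{i,t},\qquad s_{t+1}=s_t\Big(1-\sum_i\lambda_i^2w_{i,t}^2\big(1-\tfrac12\lambda_is_t\big)\Big).\tag{B1}$$
By (2), $\eta\asymp1$ for fixed $h$, and $\Lambda=O(n^{1/4})$. Conditioning on $\boldsymbol u$ in $s_0=\frac\eta n\sum_j\lambda_ju_jv_j$ gives $s_0=VZ$. Chebyshev's inequality shows that $V\asymp n^{-1/2}$ w.h.p., and that (A2) holds with $a_0=\eta H_0$.

In particular, $\Lambda|s_0|\to0$ in probability. For $h<2$, induction in (B1) then shows that $s_t$ decays geometrically while each weight changes by a factor $1+o(1)$. This is the lazy phase.

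### B.1 Convergence

We prove Result 1. Put $m_k=\sum_i\lambda_i^kw_{i,t}^2$ and $a_t=m_2$. Since $m_1=2s_t$, equation (A1) holds with
$$e_t=-2s_t(m_3-m_1)+s_t^2(m_4-m_2),\qquad e_t'=\tfrac12s_t(m_3-m_1).$$
Work on the event of the Lemma, and suppose (A4) holds up to time $t$. Then
$$w_{i,t}^2\le w_{i,0}^2\prod_{j\in\mathbb Z}\big(1+M\rho^{|j|}|\lambda_i|\big)^2\le Cw_{i,0}^2\exp\big(C\log_+^2|\lambda_i|\big).$$
It follows that
$$|e_t|+|e_t'|\le C'|s_t|\,\frac1n\sum_i|\lambda_i^2-1|\exp\big(C'\log_+^2|\lambda_i|\big)\,\theta_{i,0}^2,$$
where $C'$ depends only on $M$ and $\rho$. W.h.p. $\frac1n\sum\theta_{i,0}^4\le4$. If $C_*\ge2C'$, then Cauchy–Schwarz and (3) bound the right side by $2C'C_*^{-1/2}M\rho^{|t-T|}$. For large $C_*$ this implies (A3). The induction therefore continues for all time, and $s_t\to0$. ∎

### B.2 Divergence

We prove Result 2. Put $\mu=\log(h-1)<c$. Order the eigenvalues by decreasing modulus, with $\lambda_1=-\lambda_2=\Lambda$, and write $\omega=\theta_{1,0}$. Let $\bar s_0$ be the contribution of the indices $i\ge3$ to $s_0$, and set
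$$\bar s_t=(1-h)^t\bar s_0,\qquad y_t=\Lambda|\bar s_t|.$$
Given $\varepsilon>0$, there is $\chi>0$ such that, with probability at least $1-\varepsilon-o(1)$,
$$\max_{i\ge2}\theta_{i,0}^2\le3\log n,\quad\Big|\sum_{i\ge2}\lambda_i^2w_{i,0}^2-h\Big|\le n^{-1/3},\quad n^{-0.6}\le|\bar s_0|\le n^{-0.4},\quad\inf_t|\log y_t|\ge\chi .\tag{B2}$$
The last condition uses the bounded density of $\log|\bar s_0|$ modulo $\mu$. None of these conditions involves $\omega$. We fix the other initial weights subject to (B2), and show that the values of $\omega$ giving a bounded loss have probability $o(1)$. Since $\varepsilon$ is arbitrary, this suffices.

**Step 1: the time at which the outlier takes over.** Define
$$\Gamma(u)=\sum_{j\ge1}2\log(1+e^{u-j\mu}),\qquad G_{i,t}=\exp\Gamma\big(\log|\lambda_i\bar s_t|\big),\qquad f_t=\frac{\eta\Lambda^2}n\prod_{k<t}(1-\Lambda\bar s_k)^2 .$$
Summing an arithmetic series gives $\Gamma(u)=u^2/\mu-u+O(1)$ for $u\ge0$. For $u\le0$ we have $\Gamma(u)\le Ce^u$. Since $y_0\to0$ and $|\log y_t|\ge\chi$, we also have $f_t\asymp\Lambda^2G_{1,t}/n$.

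In this subsection, let $T$ be the first time with $y_T\ge1$ and $f_T\ge y_T^{1/4}$. Write $y=y_T$ and $u=\log y$. Because $\Lambda^2/n\to0$, we have $y\to\infty$. Minimality of $T$ then gives
$$y^{1/4}\le f_T\le Cy^{9/4},\qquad f_{T-1}\asymp f_Ty^{-2},\qquad f_{T-2}\asymp f_Ty^{-4},\qquad\frac{u^2}\mu=\log n-2\ell+O(u).\tag{B3}$$
Since $\ell\le\frac14\log n+O(1)$, it follows that $u\asymp\sqrt{\log n}$ and $T=O(\log n)$. Thus $y=n^{o(1)}$, and every power of $\log n$ is $y^{o(1)}$. Moreover $\limsup u/\ell\le\sqrt{\mu/c}<1$. Hence $|\bar s_T|=e^{u-\ell}\le y^{-\gamma}$ for some fixed $\gamma\in(0,1/2)$.

**Step 2: the other eigenvalues.** Let $t\in\{T-2,T-1,T\}$ and $u_t=\log y_t$. Put $\varphi(v)=2v-v^2$, which satisfies $\varphi(vv')\le\varphi(v)\varphi(v')$ on $[0,1]^2$. For large $n$,
$$\varphi(u_t/\ell)\log n\le u_t^2/\mu .$$
To see this, suppose first that $\ell\le(\log n)^{3/4}$. Then the right side is $(1-o(1))\log n$, while $\varphi(u_t/\ell)$ is bounded away from one. Otherwise $\varphi(u_t/\ell)=o(1)$, while the right side is at least $(\frac12-o(1))\log n$.

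If $|\lambda_i\bar s_t|\ge1$, write $|\lambda_i|=e^{\ell-d}$ with $0\le d\le u_t$. Then
$$\frac{\lambda_i^2G_{i,t}}{\Lambda^2G_{1,t}}\le C\exp\Big(-\frac{u_t^2}\mu\varphi(d/u_t)\Big)\le Cn^{-\varphi(d/\ell)}\le\frac{C(\log n)^3}{i},$$
where the last inequality is (4) with $x=\ell-d$. If $|\lambda_i\bar s_t|<1$, then $G_{i,t}-1\le C|\lambda_i\bar s_t|$. Summing both cases, and using (B2) and $\frac1n\sum|\lambda_i|^3=O(1)$, gives
$$\begin{aligned}\sum_{i\ge2}\lambda_i^2w_{i,0}^2(G_{i,t}-1)&\le y^{o(1)}(f_t+y^{-\gamma}),\\ \sum_{i\ge2}\lambda_i^2w_{i,0}^2G_{i,t}|\lambda_i\bar s_t|&\le y^{o(1)}(yf_t+y^{-\gamma}).\end{aligned}\tag{B4}$$

**Step 3: evolution up to time $T$.** Set $R^2=y^{5/2}/f_T$. By (B3), $R\to\infty$ and $R=n^{o(1)}$. All iterates are polynomials in $\omega$, which we now allow to be complex with $|\omega|\le R$. We claim that
$$|s_t/\bar s_t-1|\le y^{-\gamma/2}\qquad(t\le T-1).\tag{B5}$$
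The top pair contributes at most $n^{-3/4+o(1)}$ to $s_0$, so the initial relative error is at most $n^{-0.1}$.

Suppose (B5) holds before time $t\le T$. Then $\prod_{k<t}(1+|\lambda_is_k|)^2\le G_{i,t}^{1+y^{-\gamma/2}}$. Since $\log G_{i,t}=O(\log n)$, this implies
$$|w_{i,t}^2-w_{i,0}^2|\le2|w_{i,0}|^2(G_{i,t}-1).\tag{B6}$$
Now suppose (B5) holds up to a time $t\le T-2$. The factors $G_{i,t}$ increase with $t$, so we may apply (B4) at time $T-2$ in (B1). This gives
$$\Big|\frac{s_{t+1}}{s_t}-(1-h)\Big|\le n^{-1/3}+y^{o(1)}(yf_{T-2}+y^{-\gamma})+CR^2yf_{T-2}\le y^{-\gamma+o(1)},$$
where the third term comes from $i=1$ and is $O(y^{-1/2})$. Summing over $T=y^{o(1)}$ steps closes the induction for (B5).

Separate the top weight from the others by writing
$$Y_t=\Lambda s_t=Q_t+B_t,\qquad Q_t=\tfrac12\Lambda^2w_{1,t}^2,\qquad F_t=\sum_{i\ge2}\lambda_i^2|w_{i,t}|^2 .$$
Since $|\lambda_i|\le\Lambda$, at all times
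$$Q_{t+1}=Q_t(1-Y_t)^2,\quad F_{t+1}\le F_t(1+|Y_t|)^2,\quad|B_{t+1}-B_t|\le\tfrac12F_t\big((1+|Y_t|)^2-1\big).\tag{B7}$$
By (B3)–(B6), we have $|Y_{T-1}|+|Q_{T-1}|\le Cy$, $F_{T-1}\le y^{1/4+o(1)}$ and $F_T\le y^{9/4+o(1)}$. By (B5) and the last condition of (B2), each ratio $(1-\Lambda s_k)/(1-\Lambda\bar s_k)$ with $k<T$ is $1+O(y^{-\gamma/2})$. Therefore, uniformly on the disc,
$$Q_T=\tfrac12f_T\omega^2(1+o(1)),\qquad|B_T|+F_T\le y^{9/4+o(1)}.\tag{B8}$$

**Step 4: escape on the circle.** On $|\omega|=R$, equation (B8) gives $|Q_T|\sim y^{5/2}/2$ and $|B_T|+F_T=o(|Q_T|)$. We show that $|B_t|\le|Q_t|/4$ for all $t\ge T$.

Suppose this holds for $T\le k<t$. Then $|Q_{k+1}|\ge|Q_k|^3/4$ for these $k$, so $\sum_{T\le k<t}1/|Y_k|=o(1)$ uniformly in $t$. With $\Pi_t=\prod_{T\le k<t}(1+|Y_k|)^2$, equation (B7) yields
$$|Q_t|\ge\tfrac12|Q_T|\Pi_t,\qquad|B_t|\le(|B_T|+F_T)\Pi_t .$$
This closes the induction.

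It follows that $|Y_{T+k}|\ge(f_TR^2/5)^{3^k}$ on the circle. Also, $Y_t$ and $1-Y_t$ have the same winding number about zero as $Q_t$, and $Q_T$ winds twice. By (B7), $Y_{T+k}$ has winding number $2\cdot3^k$, and so has that many zeros in the disc.

**Step 5: few real values remain bounded.** Write $Y_{T+k}=pU$, where $p$ is the monic polynomial with these zeros. On the circle $|p|\le(4R^2)^{3^k}$, so $|U|\ge(f_T/20)^{3^k}$ there. Since $U$ has no zeros in the disc, the same lower bound holds throughout it. Thus $|Y_{T+k}|\le2^{3^k}$ forces $|p|\le(40/f_T)^{3^k}$.

Pólya's inequality [12] states that, for a monic complex polynomial $p$ of degree $d$, the set $\{x\in\mathbb R:|p(x)|\le r^d\}$ has measure at most $4r$. Hence, for every $k$,
$$\big|\{\omega\in[-R,R]:|Y_{T+k}|\le2^{3^k}\}\big|\le4\sqrt{40/f_T}\le26\,y^{-1/8}.$$
If the loss is bounded and $|\omega|\le R$, then $\omega$ lies in these sets for all large $k$. By Fatou's lemma, such $\omega$ have measure at most $26\,y^{-1/8}=o(1)$. Finally, $\omega$ is a standard normal and $R\to\infty$, which completes the proof. ∎

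## Appendix C. Multiple Datapoints

We prove Result 3. The main step is to build, for any $h_*\in(2,4)$, a block with two datapoints that diverges on $(2,h_*)$ and converges on $(0,2)\cup(h_*,4)$.

### C.1 A Block with Two Datapoints

Let $K$ be a large integer, and define
$$m=\big\lceil\exp(K^2\log^2K/h_*)\big\rceil^{-1},\qquad\Lambda_j=K^3+jK^2\quad(1\le j\le K),\qquad\lambda_\pm=K^{-2}-m\sum_j\Lambda_j\pm K^{-1}.$$
The meta-features are diagonal, with the entries below. Here $N$ is a multiple of $1/m$ proportional to $n$.

| Group | Number of weights | $\boldsymbol\psi_1$ | $\boldsymbol\psi_2$ | Sum of $w_i^2$ |
|---|---|---|---|---|
| Linear net | $N$ for each sign | $\pm1$ | $-K^{-2}$ | $a_\pm$ |
| Slow weights | $N$ for each sign | $0$ | $\lambda_\pm$ | $b_\pm$ |
| Outliers | $2mN$ for each $j$ | $0$ | $\Lambda_j$ | $o_j$ |

Both matrices are traceless, although the eigenvalues of $\boldsymbol\psi_2$ are not paired. The initial weights $w_{i,0}$ have variance $h/2N$, and $\eta\,\mathbb EH_0$ is diagonal with entries $h$ and $hK^{-2}(1+O(1/K))$.

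Write $a=a_++a_-$, $b=b_++b_-$ and $q=\frac12\sum_j\Lambda_jo_j$. The two rescaled outputs are
$$s=\tfrac12(a_+-a_-),\qquad r=\tfrac12\big(-K^{-2}a+\lambda_+b_++\lambda_-b_-\big)+q .$$
One step multiplies $a_\pm$ by $(1\mp s+K^{-2}r)^2$, $b_\pm$ by $(1-\lambda_\pm r)^2$ and $o_j$ by $(1-\Lambda_jr)^2$. Hence $(a,s)$ obeys (A1) with
$$e_t=K^{-2}r_t(2a_t-4s_t^2+K^{-2}r_ta_t),\qquad e_t'=K^{-2}r_t(2-a_t+K^{-2}r_t).\tag{C1}$$
With $g_t=\frac12K^{-2}s_t^2(4-a_t)$, the second output obeys
$$r_{t+1}=r_t+g_t-\frac{e_t}{2K^2}-r_t\sum_\pm\lambda_\pm^2b_{\pm,t}\big(1-\tfrac12\lambda_\pm r_t\big)+(q_{t+1}-q_t).\tag{C2}$$

We always fix $K$ before taking $n$ large. W.h.p., (A2) holds and $r_0$, $b_{\pm,0}$, $o_{j,0}$ are within $n^{-1/3}$ of their means $0$, $h/2$, $hm$.

For $h$ in a compact subset of $(0,2)$, both eigenvalues of $\eta\,\mathbb EH_0$ lie in $(0,2)$. Near the mean initial state, each step contracts $(s,r)$ and changes the group sums by $O(|s|+|r|)$. Training therefore converges w.h.p.

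### C.2 Super-Critical Learning Rates

Let $h$ lie in a compact interval $J\subset(2,4)$ and stay a fixed distance from $h_*$. We work on the event of the Lemma. All constants below are independent of $K$, $n$ and $h$, and $o(1)$ now refers to $K\to\infty$.

Let $\tau$ be the first time with $q_\tau>K^{-7}$, and put $\beta_\pm=hK^{-2}(1\pm K^{-1/2})$. We claim that for $t\le\tau$,
$$\begin{aligned}|r_t|&\le C_1K^{-2}\rho^{T-t}&&(t\le T),\\ C_1^{-1}K^{-2}e^{-\beta_+(t-T)}\le r_t&\le C_1K^{-2}e^{-\beta_-(t-T)}&&(t>T),\end{aligned}\tag{C3}$$
where $C_1$ depends only on $M$ and $\rho$.

Suppose (C3) holds up to a time $t<\tau$. Then $\sum_{k\le t}|r_k|=O(1)$, so $b_{\pm,t}=\frac h2(1+O(1/K))$. By (C1), condition (A3) holds for large $K$, and hence so does (A4). Since $q_t\le K^{-7}$ and $\Lambda_j|r_t|=O(K)$, we also have $q_{t+1}-q_t=O(K^{-3})r_t$. Equation (C2) becomes
$$r_{t+1}=\big(1-hK^{-2}+O(K^{-3})\big)r_t+g_t .$$
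By (A4), $0\le g_t\le2M^2K^{-2}\rho^{2|t-T|}$ and $g_T\ge K^{-2}/(2M^3)$. For large $n$, $|r_0|\le n^{-1/3}$ is negligible compared with $K^{-2}\rho^T$. Solving this linear recursion gives (C3) at time $t+1$.

Only $O(\log K)$ times $t\le T$ have $2K^3|r_t|\ge1/2$, and the remaining values of $K^3|r_t|$ with $t\le T$ have bounded sum. The steps $t\le T$ therefore multiply each $o_j$ by at most $e^{C\log^2K}$. In particular, $\tau>T+1$.

**Case $h>h_*$.** For $t\le\tau$, equation (C3) and comparison with an integral give
$$\log\frac{o_{j,t}}{o_{j,0}}\le C\log^2K+\sum_{k\ge0}2\log\big(1+2C_1Ke^{-\beta_-k}\big)=(1+o(1))\frac{K^2\log^2K}{h}.$$
By the choice of $m$, this keeps $q_t$ below $K^{-7}$. Thus $\tau=\infty$, and (A4) and (C3) show that $s_t,r_t\to0$.

**Case $h<h_*$.** We first find a group of outliers that survives the early steps. At any time, at most one $j$ has $|1-\Lambda_jr_t|<1/(8K)$. Indeed, this inequality forces $r_t>1/(4K^3)$, and distinct $\Lambda_j$ differ by at least $K^2$. Only $O(\log K)$ steps $t\le T$ can exclude an index in this way, so some $j$ is never excluded. For this $j$,
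$$o_{j,T+1}\ge me^{-C\log^2K}.$$

Fix $\vartheta\in(0,1)$ with $(1-2\vartheta^2)/h>1/h_*$, and put $T'=T+\lfloor(1-\vartheta)\log K/\beta_+\rfloor$. By (C3),
$$K^3r_t\ge C_1^{-1}Ke^{-\beta_+(t-T)}\ge K^\vartheta/C_1\qquad\text{for }T<t\le\min(\tau,T').$$
If $\tau>T'$, summing $\log(1-\Lambda_jr_t)^2$ would give
$$\log\frac{o_{j,T'}}m\ge(1-\vartheta^2-o(1))\frac{K^2\log^2K}h .$$
Then $q_{T'}>1$, a contradiction. Hence $\tau\le T'$, and at time $\tau$,
$$q_\tau>K^{-7},\qquad K^3r_\tau\ge K^\vartheta/C_1,\qquad a_\tau\le4-1/M,\qquad b_\tau\le4 .$$

It remains to show that this state diverges. At all times $|s|\le a/2$ and $|r-q|\le(a+b)/K$. Consider a step on which
$$q_t\le1,\qquad a_t\le4,\qquad b_t\le5,\qquad r_t\ge r_\tau/2 .$$
Then $r_t\le2$ and $g_t\ge0$. For large $K$, the updates and (C2) give
$$q_{t+1}\ge K^\vartheta q_t,\qquad r_{t+1}\ge(1-CK^{-2})r_t,\qquad a_{t+1}\le a_t+CK^{-2},\qquad b_{t+1}\le b_t+C/K .$$
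Starting from $\tau$, we therefore reach $q>1$ within $7/\vartheta+1$ steps, while the other three conditions remain valid. The state then lies in the region $q\ge1$, $a+b\le9q$. In this region $q/2\le r\le2q$, so
$$q_{t+1}\ge K^6q_t^3/16,\qquad a_{t+1}+b_{t+1}\le9q_t(7q_t)^2\le9q_{t+1}.$$
The region is invariant and $r_t\to\infty$. Training diverges.

### C.3 Combining the Blocks

Models that use disjoint weights and disjoint datapoints evolve independently under (1). Multiplying the meta-features of one block by a constant is equivalent to multiplying its own parameter $h$ by the square of that constant.

Take one linear net with parameter $h$, holding at least a fraction $1-\varepsilon$ of the weights. For $i=1,\dots,k$, add a block from C.1 with threshold $h_*=2h_{2i}/h_{2i-1}$, scaled so that its own parameter is $2h/h_{2i-1}$. These parameters are smaller than $h$, so $h=\eta\lambda_{\max}(\mathbb EH_0)$ for the whole model.

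Apply the Lemma with failure probability $\varepsilon/(2k+2)$, and with an interval $J$ containing all the super-critical block parameters allowed by Result 3 when $h<4$. Then choose $K$ large, and finally $n$ large. For $h<4$, the following hold together with probability at least $1-\varepsilon$. The linear net converges. Block $i$ diverges if $h_{2i-1}<h<h_{2i}$, and converges otherwise.

For $h\ge4+\varepsilon$, the linear net has $a_0>4$ w.h.p., and $a_t$ increases by (A5). Almost surely no $s_t$ vanishes, since each is a nonzero polynomial in the initial weights. Suppose $s_t$ were bounded. By (A5), either $a_t\to\infty$ or $s_t\to0$. In both cases $|s_{t+1}|\ge2|s_t|$ eventually, a contradiction. This proves Result 3. ∎

Finally, in this model the top eigenvector of $H_0$ is w.h.p. supported on the datapoint of the linear net. Hence $\lambda_{\max}(\boldsymbol\psi_{\rm eff}^2)=1/D$, and the upper limit in (5) is $\eta=4D(1+o(1))$. This corresponds to a value of $h$ of at least $4(1-\varepsilon)-o(1)$, as claimed in Section 3.2.
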